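# A Smoothed Exact Penalty Method with Nearly Optimal Evaluation Complexity for Smooth Convex Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many evaluations of individual functions and their gradients are needed to solve a high-dimensional convex program whose objective and $m$ constraints have Lipschitz gradients. On a simple compact convex set, a randomized smoothed exact penalty algorithm reaches objective error $\varepsilon$ and constraint violation $\delta$ with $\tilde O(m\delta^{-1/3}+\sqrt{m/\delta}+\varepsilon^{-1/2})$ expected evaluations, for small tolerances and fixed smoothness constants and diameter. No constraint qualification is needed, and work that requires no new evaluation is not counted. The bound matches the lower bound for all randomized algorithms, whereas deterministic algorithms need order $m\delta^{-1/2}$ evaluations. The method also closes the gap left by Carmon, Jambulapati, Jin and Sidford for minimizing the maximum of $m$ smooth convex functions.

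**Keywords:** Exact Penalty Function, Smoothing Method, Convex Programming, Evaluation Complexity

## 1. Introduction

This paper concerns the inequality constrained problem

$$(P)\qquad \min\ f(x)\quad\text{s.t.}\quad g_j(x)\le 0,\ j=1,\dots,m,\quad x\in X, \tag{1}$$

where $X\subset\mathbb R^n$ is compact and convex with diameter at most $R$. The functions are convex on $\mathbb R^n$, the gradient $\nabla f$ is $M_f$-Lipschitz, and each $\nabla g_j$ is $M_g$-Lipschitz, with $M_f,M_g>0$. We assume that $(P)$ is feasible, and write

$$\theta(\delta)=\min\{f(x): x\in X,\ g_j(x)\le\delta\ \text{for all } j\}$$

for its perturbation function. A point $x\in X$ is an *$(\varepsilon,\delta)$-solution* if $f(x)\le\theta(0)+\varepsilon$ and $g_j(x)\le\delta$ for all $j$.

Exact penalty methods go back to Zangwill [1]. With $t^+=\max\{t,0\}$, two standard penalty functions are

$$f(x)+\beta v(x),\quad v(x)=\max_j g_j^+(x),\qquad\text{and}\qquad L_p(x,\beta)=f(x)+\beta\Big[\sum_{j=1}^m g_j^+(x)\Big]^p,\quad 0<p\le1. \tag{2}$$

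Both are nonsmooth, and many authors have replaced them by smooth approximations; see Pinar and Zenios [2] and Gonzaga and Castillo [3]. Liu [4] smooths $L_p$ by applying the concave power to a sum of smooth kernels. His algorithm halves a smoothing parameter and doubles $\beta$. He proves that its objective values tend to $\lim_{\delta\to0^+}\theta(\delta)$ without a constraint qualification, provided that the subproblems are solved globally with vanishing error.

Smoothing is meant to make the computation faster, but such a convergence theorem does not say what the computation costs. We ask how small the total cost can be, and whether a smoothed penalty method attains it. An *evaluation* returns the value and gradient of one of $f,g_1,\dots,g_m$ at one point of $X$. Put

$$\kappa_f=M_fR^2/\varepsilon,\qquad \kappa_g=M_gR^2/\delta .$$

Accelerated methods that linearize every constraint at every step use about $m\sqrt{\kappa_f+\kappa_g}$ evaluations (Nesterov [5, Section 2.3]; see also Zhang and Lan [6]).

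Randomized methods have been studied for the closely related problem of minimizing $\max_jg_j$ to accuracy $\delta$. Carmon, Jambulapati, Jin and Sidford [7] proved the lower bound $\Omega(m\kappa_g^{1/3}+\sqrt{m\kappa_g})$. They matched it for $G$-Lipschitz functions with $M_g$ of order $G^2/\delta$, and left a gap for smoother functions. In [8] they obtained $\tilde O(m\kappa_g^{1/3}+G^2R^2/\delta^2)$, which is optimal for large $m$. For $G=M_g=R=1$, the best upper bound known to us was therefore

$$\tilde O\big(\min\{m\delta^{-1/2},\ m\delta^{-1/3}+\delta^{-2}\}\big).$$

This exceeds the lower bound by a factor $\delta^{-1/6}$ throughout the range $\delta^{-1/3}\le m\le\delta^{-3/2}$. Without a bound on $G$, we know of no earlier improvement on $m\sqrt{\kappa_g}$.

We close this gap for every $m$. Our algorithm always returns an $(\varepsilon,\delta)$-solution of $(P)$, and its expected number of evaluations is

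$$\tilde O\big(m+m\kappa_g^{1/3}+\sqrt{m\kappa_g}+\sqrt{\kappa_f}\big) \tag{3}$$

(Theorem 3.2). For large $\kappa_f,\kappa_g$ and $n$, this is optimal up to logarithmic factors, while deterministic algorithms need order $m\sqrt{\kappa_g}$ (Theorem 4.1). The minimax problem is covered by Theorem 3.1. We also obtain the optimal cost of minimizing an exact $L_p$ to sufficiently high accuracy.

The new ingredient is Proposition 2.2. We replace the smoothed penalty by a model in which the linearizations of the constraints are treated exactly, while the linearization errors carry frozen multipliers. The unknown part of this model is a smooth finite sum, which can be sampled. On a ball of radius about $\sqrt{\delta/M_g}$, minimizing the model halves the true optimality gap, however large the constraint gradients are.

The other tools are adapted from earlier work:

- Entropic smoothing is used as in [7] [9] [10], and linearization on balls of this radius appears in [8].
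- The acceleration follows [11] [12], with the momentum damping of [13].
- The finite-sum solver is that of [14], with nonuniform sampling as in [15].
- The lower bounds use the constructions of [7] [16].

**Remark 1** Only evaluations are counted. As in the minimax method of [5], we assume that explicitly known convex functions can be minimized exactly over $X$ and over its intersections with balls. The constants $R,M_f,M_g$ are known. In (3), $\tilde O$ hides a fixed power of $\log(2+m+\kappa_f+\kappa_g+V/\varepsilon)$, where $V=\theta(0)-\min_Xf$.

## 2. Smoothed Penalty Functions and Their Local Models

For a differentiable function $\varphi$, write $D_\varphi(x,x')=\varphi(x)-\varphi(x')-\langle\nabla\varphi(x'),x-x'\rangle$. If $\varphi$ is convex on $\mathbb R^n$ with $M$-Lipschitz gradient, then [5, Theorem 2.1.5]

$$\frac1{2M}\|\nabla\varphi(x)-\nabla\varphi(x')\|^2\le D_\varphi(x,x')\le\frac M2\|x-x'\|^2 . \tag{4}$$

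Set $g_0\equiv0$ and $g=(g_0,\dots,g_m)$. Let $Y$ be a known nonempty closed convex set of probability vectors in $\mathbb R^{m+1}$. For $r>0$ define

$$h(u)=\max_{y\in Y}\langle y,u\rangle,\qquad S_r(u)=\max_{y\in Y}\Big\{\langle y,u\rangle-r\sum_{j=0}^m y_j\log y_j\Big\}. \tag{5}$$

Let $y(u)$ be the unique maximizer in the second formula. Three examples are the following.

- If $Y$ is the whole simplex, then $h(g(x))=v(x)$ and $S_r(g(x))=r\log\big(1+\sum_{j\ge1}\exp(g_j(x)/r)\big)$. As in [4], this is a concave function of a sum of smooth kernels.
- If $Y$ is the face $y_0=0$, then $h(g(x))=\max_{j\ge1}g_j(x)$.
- If $Y$ is given by $y_j\le1/m$ for $j\ge1$, then $h(g(x))=\frac1m\sum_jg_j^+(x)$.

Square roots of vectors are taken componentwise.

**Proposition 2.1** The function $S_r$ has the following properties.

(b1) It is convex, nondecreasing and differentiable, with $\nabla S_r(u)=y(u)$. Also $S_r(u+t\mathbf 1)=S_r(u)+t$ and $h\le S_r\le h+r\log(m+1)$.

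(b2) $D_{S_r}(u,u')\ge r\big\|\sqrt{y(u)}-\sqrt{y(u')}\big\|^2$.

(b3) If $|e_j|\le r$ for all $j$, then $S_r(u+e)\le S_r(u)+\langle y(u),e\rangle+\frac1r\sum_jy_j(u)e_j^2$.

*Proof.* Property (b1) follows from (5) and Danskin's theorem.

Let $y=y(u)$ and $y'\in Y$. The derivative of the maximized function at $y$ in the direction $y'-y$ is nonpositive. In particular, $y'_j=0$ whenever $y_j=0$. Expanding the entropy at $y$ gives

$$\langle y',u\rangle-r\sum_jy_j'\log y'_j\le S_r(u)-r\,\mathrm{KL}(y'\|y), \tag{6}$$

where $\mathrm{KL}(y'\|y)=\sum_jy'_j\log(y'_j/y_j)$. For $y'=y(u')$, the left side equals $S_r(u')+\langle y',u-u'\rangle$. The standard inequality $\mathrm{KL}(y'\|y)\ge\|\sqrt{y'}-\sqrt y\|^2$ then gives (b2).

Adding $\langle y',e\rangle$ to (6) and maximizing over $y'$, we get

$$S_r(u+e)\le S_r(u)+r\log\sum_jy_j\exp(e_j/r).$$

Now use $\exp t\le1+t+t^2$ for $|t|\le1$, and $\log(1+t)\le t$. □

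Fix a point $a$ at which all constraints have been evaluated. Put

$$\ell_j(x)=g_j(a)+\langle\nabla g_j(a),x-a\rangle,\qquad e_j(x)=g_j(x)-\ell_j(x),\qquad \bar y=y(g(a)).$$

Our model of $S_r(g(x))$ is the convex function

$$W_a(x)=S_r(\ell(x))+\sum_{j=1}^m\bar y_je_j(x). \tag{7}$$

The multipliers $y(g(x))$ may differ completely from $\bar y$, even for $x$ close to $a$. We will need to control them only at minimizers and approximate minimizers, by the following lemma.

**Lemma 2.1** Let $M_g\|x-a\|^2\le r/800$ and $e=e(x)$. Suppose that probability vectors $y,y'$ and a number $A$ satisfy

$$r\|\sqrt y-\sqrt{y'}\|^2\le A,\qquad \sum_jy'_j\|\nabla g_j(x)-\nabla g_j(a)\|^2\le2M_gA. \tag{8}$$

Then

$$|\langle y-y',e\rangle|+\frac1r\max\Big\{\sum_jy_je_j^2,\ \sum_jy'_je_j^2\Big\}\le\frac A8 .$$

*Proof.* By (4), $0\le e_j\le r/1600$. By convexity, $e_j\le\langle\nabla g_j(x)-\nabla g_j(a),x-a\rangle$. Hence

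$$\sum_jy'_je_j^2\le2M_gA\|x-a\|^2\le rA/400 .$$

Put $s_j=\sqrt{y_j}-\sqrt{y'_j}$, so that $\|s\|^2\le A/r$ and $y_j-y'_j=s_j^2+2s_j\sqrt{y'_j}$. The Cauchy–Schwarz inequality gives

$$|\langle y-y',e\rangle|\le\frac A{1600}+2\sqrt{\frac Ar}\sqrt{\frac{rA}{400}}=\frac A{1600}+\frac A{10}.$$

Since $y_j\le2y'_j+2s_j^2$, we also have $\frac1r\sum_jy_je_j^2\le A/200+2A/1600^2$. These bounds sum to at most $A/8$. □

**Proposition 2.2** Let $C$ be a compact convex set with $M_g(\operatorname{diam}C)^2\le r/800$. Let $Q$ be convex and continuous on $C$, and put $\phi=Q+S_r\circ g$. If $a,\hat x\in C$ and

$$(Q+W_a)(\hat x)\le\min_C(Q+W_a)+\zeta,$$

then

$$\phi(\hat x)-\min_C\phi\le\tfrac12\big(\phi(a)-\min_C\phi\big)+2\zeta .$$

*Proof.* Suppose that $W$ is convex and differentiable and that $x'$ minimizes $Q+W$ on $C$. The optimality condition gives

$$(Q+W)(x)-(Q+W)(x')\ge D_W(x,x')\qquad(x\in C). \tag{9}$$

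We first show that the model predicts a large decrease. Let $x^*$ minimize $\phi$ on $C$. Put $\Delta=\phi(a)-\phi(x^*)$ and $y^*=y(g(x^*))$. By (9) and the chain rule,

$$\Delta\ge D_{S_r}(g(a),g(x^*))+\sum_jy_j^*D_{g_j}(a,x^*).$$

By (b2) and (4), condition (8) holds at $x^*$ with $(y,y',A)=(\bar y,y^*,\Delta)$. Write $e=e(x^*)$. By (b3) and Lemma 2.1,

$$
\begin{aligned}
W_a(x^*)&=S_r(g(x^*)-e)+\langle\bar y,e\rangle\\
&\le S_r(g(x^*))+\langle\bar y-y^*,e\rangle+\frac1r\sum_jy_j^*e_j^2\le S_r(g(x^*))+\frac\Delta8 .
\end{aligned}
$$

Thus the predicted decrease $\Gamma=\phi(a)-\min_C(Q+W_a)$ satisfies $\Gamma\ge\frac78\Delta$.

We next show that most of this decrease is realized. Define

$$\Theta(x)=\Big(\sqrt{r\,y(\ell(x))},\ \big(\sqrt{\bar y_j/(2M_g)}\ \nabla g_j(x)\big)_{j=1}^m\Big).$$

By (b2) and (4),

$$D_{W_a}(x,x')=D_{S_r}(\ell(x),\ell(x'))+\sum_j\bar y_jD_{g_j}(x,x')\ge\|\Theta(x)-\Theta(x')\|^2 .$$

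Let $x'$ minimize $Q+W_a$ on $C$. Since $(Q+W_a)(a)=\phi(a)$, inequality (9) gives $\|\Theta(a)-\Theta(x')\|^2\le\Gamma$ and $\|\Theta(\hat x)-\Theta(x')\|^2\le\zeta$. Therefore

$$\|\Theta(\hat x)-\Theta(a)\|^2\le2\Gamma+2\zeta .$$

Put $\hat y=y(\ell(\hat x))$ and note that $y(\ell(a))=\bar y$. Condition (8) then holds at $\hat x$ with $(y,y',A)=(\hat y,\bar y,2\Gamma+2\zeta)$. Now writing $e=e(\hat x)$, we obtain from (b3) and Lemma 2.1 that

$$S_r(g(\hat x))\le W_a(\hat x)+\langle\hat y-\bar y,e\rangle+\frac1r\sum_j\hat y_je_j^2\le W_a(\hat x)+\frac{\Gamma+\zeta}4 .$$

It follows that $\phi(\hat x)\le\phi(a)-\frac34\Gamma+\frac54\zeta$. Hence $\phi(\hat x)-\phi(x^*)\le\frac{11}{32}\Delta+\frac54\zeta$. □

## 3. Smooth Penalty Algorithm and Its Complexity

As in [3] [4], the penalty parameter is doubled while the violation is too large. The smoothing parameter is halved repeatedly inside Step 1.

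**Algorithm 3.1**

Step 0. Set $\beta_0=\varepsilon/\delta$ and $k=0$.

Step 1. By the method of Theorem 3.1 below, find $x^k\in X$ that minimizes $f/\beta_k+v$ on $X$ to within $\delta/6$.

Step 2. If $v(x^k)>\delta/2$, set $\beta_{k+1}=2\beta_k$ and $k:=k+1$, and go to Step 1.

Step 3. If $k=0$, output $x^0$. Otherwise output $(1-t)x^k+tx^{k-1}$, where $t=\delta/(2v(x^{k-1}))$.

To carry out Step 1, we first need a solver for the model (7).

**Lemma 3.1** Let $P=E+\sum_{j=0}^mf_j$. Suppose that $E$ is explicitly known, closed and $\lambda$-strongly convex, with compact domain $C$ of diameter at most $R$. Suppose that each $f_j$ is convex on $\mathbb R^n$ with $M_j$-Lipschitz gradient. Put

$$T_j=2\sqrt{1+M_j/\lambda},\qquad \bar M=\lambda+\sum_jM_j .$$

There is a randomized method that evaluates only in $C$ and always returns $\hat x$ with $P(\hat x)\le\min P+\zeta$. Its expected number of evaluations of $f_j$ is

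$$O\Big(T_j\log\big(2+\bar M/\lambda+\bar MR^2/\zeta\big)\Big).$$

*Proof.* Let $T=\sum_jT_j$. The method stores points $z,\xi_0,\dots,\xi_m\in C$, initially equal, and the gradients $\nabla f_j(\xi_j)$. Define

$$\eta_j=\xi_j+(z-\xi_j)/T_j,\qquad d_j=\nabla f_j(\eta_j)-\nabla f_j(\xi_j).$$

One iteration draws independent indices $i,i'$, each equal to $j$ with probability $T_j/T$. It computes

$$s=\frac T{T_i}d_i+\sum_j\nabla f_j(\xi_j),\qquad z^+=\arg\min_x\Big\{E(x)+\langle s,x\rangle+\frac{\lambda T}2\|x-z\|^2\Big\}.$$

It then replaces $z$ by $z^+$ and the single point $\xi_{i'}$ by $\xi_{i'}^+$, where $\xi_j^+=\xi_j+(z^+-\xi_j)/T_j$. This uses $2T_j/T$ evaluations of $f_j$ on average.

Let $x^*$ minimize $P$. Moving the linearization of each $f_j$ at $x^*$ into $E$ does not change the iterates. So we may assume that $f_j\ge0=f_j(x^*)$ and that $x^*$ minimizes $E$.

We apply (4) with the constant $\lambda T_j^2/4\ge M_j$. Since $\xi_j^+-\eta_j=(z^+-z)/T_j$,

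$$T_jf_j(\xi_j^+)\le T_jf_j(\eta_j)+\langle\nabla f_j(\eta_j),z^+-z\rangle+\frac{\lambda T_j}8\|z^+-z\|^2 .$$

Next, add the convexity inequality for $f_j(x^*)$ at $\eta_j$ to $T_j-1$ times the lower bound in (4) for $D_{f_j}(\xi_j,\eta_j)$. Since $T_j-1\ge T_j/2$, this gives

$$T_jf_j(\eta_j)+\langle\nabla f_j(\eta_j),x^*-z\rangle\le(T_j-1)f_j(\xi_j)-\frac{\|d_j\|^2}{\lambda T_j}.$$

With $\bar s=\sum_j\nabla f_j(\eta_j)$, the last two inequalities imply

$$\sum_jT_jf_j(\xi_j^+)\le\sum_j\Big[(T_j-1)f_j(\xi_j)-\frac{\|d_j\|^2}{\lambda T_j}\Big]+\langle\bar s,z^+-x^*\rangle+\frac{\lambda T}8\|z^+-z\|^2. \tag{10}$$

The definition of $z^+$ and the inequality $E(x^*)\le E(z^+)$ give

$$\langle s,z^+-x^*\rangle\le\frac{\lambda T}2\big(\|z-x^*\|^2-\|z^+-z\|^2\big)-\frac{\lambda(T+1)}2\|z^+-x^*\|^2. \tag{11}$$

Conditionally on the stored points, $\mathbb Es=\bar s$ and $\mathbb E\|s-\bar s\|^2\le\sum_j(T/T_j)\|d_j\|^2$. Hence

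$$\mathbb E\langle\bar s-s,z^+-x^*\rangle=\mathbb E\langle\bar s-s,z^+-z\rangle\le\sum_j\frac{\|d_j\|^2}{\lambda T_j}+\frac{\lambda T}4\mathbb E\|z^+-z\|^2. \tag{12}$$

Let $U=T\sum_jf_j(\xi_j)+\frac{\lambda(T+1)}2\|z-x^*\|^2$. Averaged over $i'$, the new value of $Tf_j(\xi_j)$ is $T_jf_j(\xi_j^+)+(T-T_j)f_j(\xi_j)$. By (10)–(12), the new value $U^+$ satisfies

$$\mathbb EU^+\le(T-1)\sum_jf_j(\xi_j)+\frac{\lambda T}2\|z-x^*\|^2\le\frac T{T+1}U .$$

Initially $U\le(T+1)\bar MR^2/2$. After $k$ iterations, therefore,

$$\mathbb E\|z-x^*\|^2\le\Big(\frac T{T+1}\Big)^k\frac{\bar MR^2}\lambda .$$

Finally, take one proximal gradient step of length $1/\bar M$ from $z$, obtaining $\hat x$. Then $\partial P(\hat x)$ contains a vector of norm at most $2\bar M\|\hat x-z\|$, so

$$P(\hat x)-\min P\le2\bar M^2\|\hat x-z\|^2/\lambda .$$

Accept $\hat x$ if the right side is at most $\zeta$, and otherwise start again. The proximal gradient map is nonexpansive and fixes $x^*$, so $\|\hat x-z\|\le2\|z-x^*\|$. By Markov's inequality, a run is accepted with probability at least $1/2$ once

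$$k\ge(T+1)\log\frac{16\bar M^3R^2}{\lambda^2\zeta}.$$

This proves the bound. □

Now let $f_0$ be convex with $M_0$-Lipschitz gradient, and let $\Phi=f_0+h\circ g$. The next procedure halves the error in minimizing $\Phi$ on $X$. We write $\Pi_X$ for the projection onto $X$.

**Algorithm 3.2** The input is a point $x\in X$ and a number $\omega>0$.

Step 0. Set

$$r=\frac\omega{2\log(m+1)},\quad\rho=\sqrt{\frac r{3200M_g}},\quad N=\big\lceil(R/\rho)^{2/3}\big\rceil,\quad\lambda=\frac{\omega N^2}{R^2},\quad\zeta=\frac\omega{512N^4}.$$

Let $F=f_0+S_r\circ g$ and $z=x$. Perform Steps 1–3 a total of $12N$ times, and then return $x$.

Step 1. Set $w=x+(z-x)/N$, $C=\{x'\in X:\|x'-w\|\le\rho\}$ and $Q=f_0+\frac\lambda2\|\cdot-w\|^2$. Let $a$ minimize on $C$ the function obtained from $Q+S_r\circ g$ by linearizing $f_0,g_1,\dots,g_m$ at $w$.

Step 2. Repeat the following $\max\{1,\lceil\log_2((M_0+M_g)R^2/\zeta)\rceil\}$ times. Evaluate all constraints at $a$, and use Lemma 3.1 to replace $a$ by a point that minimizes $Q+W_a$ on $C$ to within $\zeta/8$.

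Step 3. Set $z:=\Pi_X(z+N(a-w))$. If $F(a)<F(x)$, set $x:=a$.

In Step 2, Lemma 3.1 is applied with $f_j=\bar y_je_j$ for $j\ge1$. The function $E$ is $S_r\circ\ell+\frac\lambda2\|\cdot-w\|^2$ restricted to $C$.

**Lemma 3.2** If the input satisfies $\Phi(x)\le\min_X\Phi+2\omega$, then the output of Algorithm 3.2 satisfies $\Phi(x)\le\min_X\Phi+\omega$.

*Proof.* Put $\phi=F+\frac\lambda2\|\cdot-w\|^2$. By (b1) and (4), the linearized function in Step 1 lies between $\phi-(M_0+M_g)R^2/2$ and $\phi$ on $C$. Also $M_g(\operatorname{diam}C)^2\le r/800$. Proposition 2.2 therefore shows that, after Step 2,

$$\phi(a)\le\min_C\phi+\zeta. \tag{13}$$

Let $x^*$ minimize $F$ on $X$, and define

$$\Psi=F(x)-F(x^*)+\frac\omega{2R^2}\|z-x^*\|^2 .$$

Since $\Phi\le F\le\Phi+\omega/2$, initially $\Psi\le3\omega$. It suffices to prove that $F(x)-F(x^*)\le\omega/2$ at the end. Suppose that this fails. As $F(x)$ never increases, $F(x)-F(x^*)>\omega/2$ at every iteration. We show that each iteration then decreases $\Psi$ by at least $\omega/(4N)$.

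Let $\tilde x$ minimize $\phi$ on $C$. Since $w\in X$ lies strictly inside the ball, the ball constraint has a Lagrange multiplier. So there is $\gamma\in(0,1]$ such that

$$\gamma\big(F(x')-F(\tilde x)\big)\ge\lambda\langle w-\tilde x,x'-\tilde x\rangle\qquad(x'\in X), \tag{14}$$

and either $\gamma=1$ or $\|\tilde x-w\|=\rho$.

Put $\tilde z=z+N(\tilde x-w)$ and take $x'=x+(x^*-x)/N$. Then $w-\tilde x=(z-\tilde z)/N$ and $x'-\tilde x=(x^*-\tilde z)/N$. Using the convexity of $F$ and $\lambda/N^2=\omega/R^2$ in (14), we get

$$
\begin{aligned}
&\gamma\big(F(\tilde x)-F(x)\big)+\frac\omega{2R^2}\big(\|\tilde z-x^*\|^2-\|z-x^*\|^2\big)\\
&\qquad\le-\frac\gamma N\big(F(x)-F(x^*)\big)-\frac\lambda2\|\tilde x-w\|^2\le-\frac\omega{2N}.
\end{aligned}\tag{15}
$$

The last inequality comes from the first term if $\gamma=1$. Otherwise it comes from the second term, because $\lambda\rho^2\ge\omega/N$.

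It remains to account for the use of $a$ in place of $\tilde x$. By (13) and strong convexity,

$$\sigma:=\|a-\tilde x\|\le\frac RN\sqrt{2\zeta/\omega},\qquad F(a)\le F(\tilde x)+\zeta+\lambda R\sigma .$$

The updated points $x^+,z^+$ satisfy $F(x^+)\le(1-\gamma)F(x)+\gamma F(a)$ and

$$\|z^+-x^*\|^2\le\|\Pi_X\tilde z-x^*\|^2+2RN\sigma\le\|\tilde z-x^*\|^2+2RN\sigma .$$

Thus the change in $\Psi$ exceeds the left side of (15) by at most

$$\zeta+\frac{2\omega N^2\sigma}R\le\zeta+2N\sqrt{2\zeta\omega}\le\frac\omega{4N}.$$

So $\Psi$ decreases by at least $\omega/(4N)$. After $12N$ iterations $\Psi\le0$, which contradicts $F(x)-F(x^*)>\omega/2$. □

**Theorem 3.1** Let $\Phi=f_0+h\circ g$ be as above, with $h$ any function of the form (5), and let $\omega>0$. Put

$$\kappa_0=M_0R^2/\omega,\qquad\kappa=M_gR^2/\omega,\qquad\Lambda=\log(2+m+\kappa_0+\kappa).$$

Under the conventions of Remark 1, there is a randomized method that always returns $x\in X$ with $\Phi(x)\le\min_X\Phi+\omega$. In expectation it uses

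$$O\big((m+m\kappa^{1/3}+\sqrt{m\kappa})\Lambda^3\big)\ \text{evaluations of the } g_j,\qquad O\big((1+\kappa^{1/3}+\sqrt{\kappa_0})\Lambda^3\big)\ \text{evaluations of } f_0 .$$

In particular, the first bound holds for minimizing $\max_{1\le j\le m}g_j$ to accuracy $\omega$.

*Proof.* Linearize $f_0$ and the $g_j$ at any point of $X$, and minimize the resulting version of $\Phi$. This gives a point with error at most $(M_0+M_g)R^2/2$. Choose the least $k\ge0$ for which this bound is at most $2^{k+1}\omega$. Apply Algorithm 3.2 successively with the parameters $2^k\omega,\dots,2\omega,\omega$. By Lemma 3.2, the final error is at most $\omega$. There are $O(\Lambda)$ calls.

Consider the last call. It has $N=O(1+(\kappa\Lambda)^{1/3})$ and uses Lemma 3.1 $O(N\Lambda)$ times. The logarithm in that lemma is $O(\Lambda)$. The function $\bar y_je_j$ has a $\bar y_jM_g$-Lipschitz gradient, and $\sum_{j\ge1}\sqrt{\bar y_j}\le\sqrt m$. Hence

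$$\sum_{j=1}^mT_j\le2m+2\sqrt{mM_g/\lambda}=2m+\frac{2\sqrt{m\kappa}}N,\qquad T_0\le2+\frac{2\sqrt{\kappa_0}}N .$$

This call therefore uses, in expectation, $O((mN+\sqrt{m\kappa})\Lambda^2)$ evaluations of constraints and $O((N+\sqrt{\kappa_0})\Lambda^2)$ evaluations of $f_0$. The same bounds hold for the earlier calls, with $\kappa$ and $\kappa_0$ divided by successive powers of two. Summing proves the theorem. □

We can now prove the main result.

**Theorem 3.2** Under the assumptions of Section 1 and the conventions of Remark 1, Algorithm 3.1 always returns an $(\varepsilon,\delta)$-solution $x$. In particular,

$$\theta(\delta)\le f(x)\le\theta(0)+\varepsilon .$$

In expectation it uses $\tilde O(m+m\kappa_g^{1/3}+\sqrt{m\kappa_g})$ evaluations of constraints and $\tilde O(1+\kappa_g^{1/3}+\sqrt{\kappa_f})$ evaluations of $f$.

*Proof.* Comparing $x^k$ with an optimal solution of $(P)$ gives

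$$f(x^k)+\beta_kv(x^k)\le\theta(0)+\beta_k\delta/6. \tag{16}$$

Hence $v(x^k)\le\delta/6+V/\beta_k$, which is at most $\delta/2$ once $2^k\ge3V/\varepsilon$. So Step 1 is executed $O(\log(2+V/\varepsilon))$ times. Each execution applies Theorem 3.1 with $f_0=f/\beta_k$, with $Y$ the whole simplex, and with $\omega=\delta/6$. Here $\kappa=6\kappa_g$ and $\kappa_0\le6\kappa_f$, which proves the evaluation bounds.

If the algorithm stops with $k=0$, then (16) shows that $x^0$ is an $(\varepsilon,\delta)$-solution. Otherwise $v'=v(x^{k-1})>\delta/2$, so $t\in(0,1)$. By (16),

$$f(x^k)-\theta(0)\le\frac{\beta_k\delta}6,\qquad f(x^{k-1})-\theta(0)\le\frac{\beta_k}2\Big(\frac\delta6-v'\Big)\le-\frac{\beta_kv'}3 .$$

Since $tv'=\delta/2$, convexity gives $f(x)\le\theta(0)$ and $v(x)\le\delta/2+tv'=\delta$. □

**Corollary 3.1** Fix $p\in(0,1]$. Suppose in addition that $L_p(\cdot,\beta)$ is exact, in the sense that $\min_XL_p(\cdot,\beta)=\theta(0)$. Put $\kappa_p=M_gR^2(\beta/\varepsilon)^{1/p}$. If $\kappa_p\ge m^2$, then $L_p(\cdot,\beta)$ can be minimized on $X$ to within $\varepsilon$ using

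$$\tilde O\big(m\sqrt{\kappa_p}+\sqrt{\kappa_f}\big)$$

expected evaluations, with a constant depending on $p$.

*Proof.* Apply Theorem 3.2 with tolerances $\varepsilon/2$ and $\delta=(\varepsilon/(2\beta))^{1/p}/m$. The output satisfies $L_p(x,\beta)\le\theta(0)+\varepsilon$. Here $\kappa_g=2^{1/p}m\kappa_p$, and $m^{4/3}\kappa_p^{1/3}\le m\sqrt{\kappa_p}$ because $\kappa_p\ge m^2$. □

## 4. Lower Bounds

The bounds of this section are essentially those of [7] [16]. We include a proof to fix the precise model and to cover $L_p$. Let $X$ be a Euclidean ball. After scaling, $X$ is the unit ball and $M_g=1$.

**Lemma 4.1** Let $T\ge1$ be an integer, and let $n$ be sufficiently large in terms of $m$ and $T$.

1) For every randomized algorithm making at most $mT/20$ evaluations of constraints, there is a feasible system on which its output satisfies $\sum_jg_j^+(x)\ge1/(128T^2)$ with probability at least $7/10$. At most $\min\{m,T\}$ functions of this system are nonzero.

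2) For every deterministic algorithm making at most $T\lfloor m/2\rfloor$ evaluations of constraints, there is a feasible system on which its output satisfies $\sum_jg_j^+(x)\ge m/(256T^2)$.

*Proof.* Let $u_1,\dots,u_T$ be orthonormal. Put $t_0=T^{-1/2}$, $t_i(x)=\langle u_i,x\rangle$ and $\alpha=t_0/(2T)$. Define

$$\varphi_i(x)=\tfrac18\big[(t_{i-1}(x)-t_i(x)-\alpha)^+\big]^2,\qquad i=1,\dots,T.$$

Any sum of distinct $\varphi_i$ is convex, has a $1$-Lipschitz gradient, and vanishes at the unit vector $t_0\sum_iu_i$. We use two further facts.

(c1) If $|t_i(x)|<\alpha/2$ for all $i\ge k$, then $\varphi_i$ vanishes near $x$ for all $i>k$.

(c2) If $|t_T(x)|<\alpha/2$, then $\sum_i(t_{i-1}-t_i-\alpha)\ge t_0/4$. By the Cauchy–Schwarz inequality, $\sum_i\varphi_i(x)\ge1/(128T^2)$.

1) Choose the orthonormal frame uniformly at random. Independently, choose independent uniform indices $J_1,\dots,J_T\in\{1,\dots,m\}$. Let $g_j=\sum_{i:J_i=j}\varphi_i$.

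Fix the random choices of the algorithm, and run it against the following oracle, which starts in phase $1$. In phase $k\le T$, a query to $g_j$ is answered using only the terms $\varphi_i$ with $i\le k$. Phase $k$ ends at the first query with $j=J_k$. After phase $T$, all terms are used.

Until phase $k$ ends, the answers reveal nothing about $u_k,\dots,u_T$. Thus a point $x\in X$ queried or output during this phase has conditional second moment $\mathbb E\,t_i(x)^2\le1/(n-T)$ for each $i\ge k$. For large $n$, Markov's inequality and a union bound show that all these numbers satisfy $|t_i(x)|<\alpha/2$ with probability at least $9/10$. On this event, (c1) shows that the oracle gives the true answers.

A given phase ends within $m/10$ queries with probability at most $1/10$. If all $T$ phases end within $mT/20$ queries, then at least $T/2$ of them are this short. By Markov's inequality, this has probability at most $1/5$. Hence (c2) applies to the output with probability at least $7/10$. Averaging yields a fixed system with the same property.

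2) Divide the queries into $T$ phases of length $\lfloor m/2\rfloor$, adding dummy queries if necessary. In phase $k$, answer using only the terms $\varphi_i$ with $i<k$ already assigned to the queried function. At the end of the phase, choose $u_k$ orthogonal to the earlier $u_i$ and to all points queried so far. Choose $u_T$ orthogonal also to the output. Assign $\varphi_k$ to every constraint not queried during phase $k$.

By (c1), all answers agree with the final system. Each $\varphi_k$ occurs in at least $m/2$ constraints, so (c2) gives the claim. □

**Theorem 4.1** There are absolute constants $c,c'>0$ with the following property. Let $X$ be a ball of diameter $R$, let $\kappa_f,\kappa_g\ge c'$, and let $n$ be sufficiently large. An algorithm that returns an $(\varepsilon,\delta)$-solution of every problem $(P)$ with probability at least $2/3$ needs, on some problem, at least

$$c\big(m\kappa_g^{1/3}+\sqrt{m\kappa_g}+\sqrt{\kappa_f}\big)$$

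expected evaluations. A deterministic algorithm needs at least $c(m\sqrt{\kappa_g}+\sqrt{\kappa_f})$.

*Proof.* Suppose that the expected number of evaluations is at most $q$ on every problem. If we stop the algorithm after $6q$ evaluations, it still succeeds with probability at least $1/2$.

Take $f=0$, and let $T$ be the largest integer with $128T^2\min\{m,T\}\delta<1$. Since $\kappa_g=4/\delta$ is large, $T$ is at least a constant times $\max\{\kappa_g^{1/3},\sqrt{\kappa_g/m}\}$. Lemma 4.1(1) now forces $6q>mT/20$, which gives the first two terms.

For the third term, take zero constraints and $f=M_f\sum_i\varphi_i$. Apply the same argument to this single function, with $T$ of order $\sqrt{\kappa_f}$.

For deterministic algorithms and $m\ge2$, Lemma 4.1(2) gives $\max_jg_j(x)\ge1/(256T^2)$. We may thus take $T$ of order $\sqrt{\kappa_g}$. For $m=1$, the randomized bound suffices. □

**Remark 2** In these systems $\min_X\max_jg_j=0$, so the minimax bound of Theorem 3.1 is also optimal up to logarithmic factors for large $\kappa$ and $n$.

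When $f=0$, the function $L_p$ is exact, and minimizing it to within $\varepsilon$ means finding $x$ with $\sum_jg_j^+(x)\le(\varepsilon/\beta)^{1/p}$. For large $\kappa_p$ and $n$, Lemma 4.1 shows that this takes $\Omega(m\sqrt{\kappa_p})$ randomized evaluations and $\Omega(m^{3/2}\sqrt{\kappa_p})$ deterministic ones. Together with the $\sqrt{\kappa_f}$ lower bound above, this shows that Corollary 3.1 is optimal up to logarithmic factors in its range.

## 5. Conclusions

For smooth convex programs in high dimension, a smoothed exact penalty method attains the least possible number of evaluations up to logarithmic factors, without a constraint qualification. Smoothing ties the change in the multipliers to the decrease of the penalty function. This allows most full evaluations of the constraints to be replaced by sampled ones.

The analysis does not address the arithmetic cost of the explicit subproblems, and it relies on convexity through (4). The optimal cost of minimizing $L_p$ when $\kappa_p<m^2$ is also left open.
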